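\documentclass[aps,preprint,nofootinbib,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hV}{\hat{\mathcal{V}}}
\newcommand{\hM}{\hat{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hHH}{\hat{\mathcal{H}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\hvpi}{\hat{\bm{\pi}}}
\newcommand{\vone}{\bm{1}}
\newcommand{\Td}{T_{\mathrm{dist}}}
\newcommand{\Tc}{T_{\mathrm{cut}}}
\newcommand{\Tl}{T_{\mathrm{loc}}}

\begin{document}

\title{Markov Chain Lifting, Locality, and Negative Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed ADMM is a lifting of Gradient Descent that speeds it up by a square
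root. Unlike the fast Markov chain liftings known for general graphs, it is
built from local information and it has negative entries. We show that the
first property forces the second, and we find the full trade-off. Suppose that
each node builds its part of a lifting from what it sees within $r$ hops, using
any number of states, and that the negative entries of a row have total size at
most $\nu$. Over graphs with spectral gap at least $\lambda$, the best worst-case
convergence time is
$\lambda^{-1/2}+(\lambda+\nu)^{-1}+(r\lambda+\sqrt{r\nu\lambda})^{-1}$,
up to logarithmic factors. Hence the square root speedup has the price
$\nu\approx\max\{1/r,\sqrt\lambda\}$. For true Markov chain liftings of chains
with conductance at least $\phi$, the optimum is $1/\phi+1/(r\phi^2)$, which
interpolates between Cheeger's bound and the theorem of Chen, Lov\'asz and Pak.
\end{abstract}

\maketitle

\section{Introduction}
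\label{sec:intro}

Let $\G=(\V,\E)$ be a connected undirected graph with edge weights $w_{ij}>0$
and Laplacian $\mathcal L$. \emph{Gradient Descent} (GD) minimizes
$\frac12\sum_{\E}w_{ij}(z_i-z_j)^2$ by iterating the matrix
$M=I-\alpha\mathcal L$. We take $\alpha$ small enough that $M_{ii}\ge1/2$. Then
$M$ is a lazy symmetric Markov chain, with uniform stationary distribution
$\vpi$, and it converges in about as many steps as the inverse of its spectral
gap. Its \emph{conductance} is
\begin{equation}
\Phi=\min_{0<|X|\le|\V|/2}\frac{M(X,X^c)}{|X|},\qquad
M(X,Y)=\sum_{i\in X,\,j\in Y}M_{ij}.
\end{equation}
By Cheeger's inequality the gap is at least $\Phi^2/2$; see \cite{LP}.

A \emph{signed lifting} of $M$ replaces each node by finitely many copies. Let
$\hV$ be the set of copies, and let $S_{xi}$ be $1$ if $x$ is a copy of $i$ and
$0$ otherwise. We ask for a positive probability vector $\hvpi$, and a real
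matrix $\hM$ whose nonzero entries join copies of equal or adjacent nodes, such
that
\begin{equation}\label{eq:lifting}
\hM\vone=\vone,\qquad \hvpi^\top\hM=\hvpi^\top,\qquad
S^\top\hvpi=\vpi,\qquad S^\top D_{\hvpi}\hM S=D_{\vpi}M.
\end{equation}
Here $D_{\bm v}$ is the diagonal matrix with diagonal $\bm v$. The
\emph{negativity} of the lifting is $\max_x\sum_y\max\{-\hM_{xy},0\}$. Its
\emph{convergence time} is
\begin{equation}\label{eq:time}
\hHH=\min\big\{t:\ \|\hM^{t'}-\vone\hvpi^\top\|_\infty\le 1/2
\ \text{ for all } t'\ge t\big\},
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute row sum. With negativity zero,
these are the liftings of \cite{CLP} and $\hHH$ is the total variation mixing
time.

Two general ways of obtaining fast liftings are known. Chen, Lov\'asz and Pak
\cite{CLP} construct a true Markov chain that mixes in about $1/\Phi$ steps.
This is a square root speedup when the gap is of order $\Phi^2$, but it requires
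solving a flow problem on the whole graph. Fran\c ca and Bento \cite{FB1} found
that the over-relaxed \emph{Alternating Direction Method of Multipliers} (ADMM)
is also a lifting of GD. They conjectured that it gains a square root on every
graph, and proved this for unit weights in \cite{FB2}. To run ADMM, a node only
needs its own edges and two tuning parameters. However, there are graphs on
which its matrix has negative entries for all values of the parameters
\cite{FB1}.

Are these negative entries an accident of ADMM, or are they what makes it fast?
If some other local recipe could avoid them, it would turn the acceleration of
ADMM into a general acceleration of Markov chain Monte Carlo.

We answer this question quantitatively. Let each node build its copies from what
it sees within $r$ hops, and allow negativity $\nu$. Over all chains with gap at
least $\lambda$, the best worst-case convergence time is, up to logarithmic
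factors, the sum of
\begin{equation}\label{eq:terms}
\Td=\frac1{\sqrt\lambda},\qquad
\Tc=\frac1{\lambda+\nu},\qquad
\Tl=\frac1{r\lambda+\sqrt{r\nu\lambda}}.
\end{equation}
These are the costs of crossing the graph, of crossing a bottleneck, and of not
knowing in which direction to go. On chains without bottlenecks $\Tc$ drops out,
but $\Tl$ remains. In particular, in the worst case no recipe of bounded radius
that produces true Markov chains improves on $1/\lambda$ by more than a constant
factor, however many states it uses. This is so even on graphs where the
construction of \cite{CLP} gains the full square root.

Section~\ref{sec:related} reviews earlier work. We state our results in
Section~\ref{sec:results} and apply them to ADMM in Section~\ref{sec:admm}.
Section~\ref{sec:conclusion} concludes, and all proofs are in the Appendix.

\section{Related Work and an Open Problem}
\label{sec:related}

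Lifting began with the analysis of a non-reversible walk in one dimension
\cite{DHN}. For general chains, \cite{CLP} determined the best mixing time of a
lifting. Jung, Shah and Shin \cite{JSS} reduced the size of that construction,
and reached the diameter by relaxing \eqref{eq:lifting}. Apers, Sarlette and
Ticozzi \cite{AST} classified how requirements on initialization, invariance and
ergodic flows affect the attainable speed. In these general constructions the
\emph{moves} of the chain are local, but its \emph{design} uses the entire
graph.

Local designs are of two kinds. Nonnegative ones, such as non-backtracking
walks, give improvements in particular settings \cite{Neal,ABLS}. Signed ones
gain a square root on all graphs. They include second-order diffusion
\cite{MGS}, min-sum splitting \cite{RT}, and ADMM \cite{FB1,FB2,FB3}. To our
knowledge, it was not known how much negativity a local design needs, or what
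can be done with a partial view of the graph. The lower bound of \cite{OT} for
local averaging allows only one number per node, so it does not cover liftings.

Our lower bound starts from the fact that a random graph looks like a tree to an
algorithm that explores it. This is a standard tool for query lower bounds
\cite{GR,Childs}, and \cite{CH} proves query lower bounds for sampling in terms
of the mixing time. The case $r=1$, $\nu=0$ of our bound is close in spirit to
these works. With signs it is not enough that cycles are rarely seen, since
negative entries can amplify rare events exponentially. We need a Gaussian tail
bound that survives the discovery of cycles.

Our constructions use the path-following states of \cite{CLP} and a clock as in
\cite{AST}. They also use the random partitions of \cite{CKR}, the vertex
sparsifiers of \cite{LM}, the Carne--Varopoulos bound \cite{Carne}, and the
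second-order Richardson iteration \cite{GV}.

\section{The Speed of Local Liftings}
\label{sec:results}

Fix $0<\lambda\le1/128$, $0\le\nu\le1$, and integers $r\ge1$ and $n\ge2$. Put
\begin{equation}
\phi=\sqrt{2\lambda},\qquad \ell=\ln(n/\lambda).
\end{equation}
The letters $c$ and $C$ denote positive universal constants, which may change
from line to line. Let $\CC$ be the class of matrices $M$ as above with at most
$n$ nodes and gap at least $\lambda$. Let $\CC_0\subset\CC$ consist of those
with $\Phi\ge\phi$. These are the chains without bottlenecks.

We model locality as in distributed computing \cite{Linial}. Every node has an
independent label, uniform in $[0,1]$, which serves as an identifier and as a
source of random bits. The \emph{$r$-ball} of a node is the rooted subgraph
induced by the nodes within $r$ hops, with its labels and its entries of $M$. A
\emph{rule of radius $r$ and negativity $\nu$} is a measurable map that takes
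the $r$-ball of a node, up to isomorphism, and returns a finite list of copies
together with their rows of $\hM$. Each row sums to one, and its negative
entries have total size at most $\nu$. The rule may depend on $n$ and $\lambda$
in any way. We bound neither its computations nor the number of copies.

A rule \emph{achieves time $t$} on a class if, for every $M$ in the class, with
probability at least $0.99$ its output is a signed lifting of $M$ with
$\hHH\le t$. Let $\HH^\star(\CC)$ and $\HH^\star(\CC_0)$ be the least times
achieved by rules of radius $r$ and negativity $\nu$. We begin with the lower
bounds.

\begin{theorem}[Cost of Locality]\label{th:lower}
If $n\ge\lambda^{-3}$, then $\HH^\star(\CC_0)\ge c\,(\Td+\Tl)$.
\end{theorem}

The graphs in the proof have equal weights and bounded degree. The proof only
uses that the rows of $\hM^t$ approach a common vector. It therefore applies to
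local linear consensus schemes whether or not they are liftings.

\begin{lemma}[Cost of a Bottleneck]\label{th:cut}
Let $|X|=|\V|/2$ and $\Phi_X=M(X,X^c)/|X|$. Every signed lifting of $M$ with
negativity at most $\nu$ has $\hHH\ge c/(\Phi_X+\nu)$.
\end{lemma}

Two constructions match these bounds. Both succeed with probability one, and
both use a number of copies polynomial in $n/\lambda$.

\begin{theorem}[Local Markov Chain Lifting]\label{th:markov}
There is a rule of radius $r$ and negativity zero that achieves, on $\CC_0$,
time
\begin{equation}
C\ell^4\Big(\frac1{\sqrt\lambda}+\frac1{r\lambda}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Lifting with Small Negativity]\label{th:signed}
If $\nu\ge\lambda$, there is a rule of radius $r$ and negativity $\nu$ that
achieves, on $\CC$, time
\begin{equation}
C\ell^4\Big(\frac1{\sqrt\lambda}+\frac1\nu+\frac1{\sqrt{r\nu\lambda}}\Big).
\end{equation}
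\end{theorem}

Together, these four statements give our main result.

\begin{theorem}[Locality, Negativity and Speed]\label{th:main}
If $n\ge\lambda^{-3}$, then for all $r$ and $\nu$,
\begin{equation}
c\le\frac{\HH^\star(\CC)}{\Td+\Tc+\Tl}\le C\ell^4,\qquad
c\le\frac{\HH^\star(\CC_0)}{\Td+\Tl}\le C\ell^4 .
\end{equation}
\end{theorem}

We illustrate Theorem~\ref{th:main} in three cases, omitting logarithmic
factors.

\paragraph*{\bf Markov Chains.}
For $\nu=0$, the best mixing time over chains with conductance at least $\phi$
is $1/\phi+1/(r\phi^2)$. At $r=1$ this is Cheeger's bound for the unlifted
chain, and at $r=1/\phi$ it is the bound of \cite{CLP}. In between, seeing $r$
hops is worth a factor $r$ in speed.

\paragraph*{\bf Bounded Radius.}
For $r=O(1)$ the optimum is $1/(\lambda+\sqrt{\nu\lambda})$ on both classes.
The speedup over $1/\lambda$ is thus $1+\sqrt{\nu/\lambda}$, and all of it is
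paid for by negative entries.

\paragraph*{\bf Unlimited Radius.}
For $r\ge1/\sqrt\lambda$ the optimum on $\CC$ is
$1/\sqrt\lambda+1/(\lambda+\nu)$. Negativity $\sqrt\lambda$ is then enough to
gain a square root across any bottleneck, such as the bridge of a barbell graph.

\section{Consequences for ADMM}
\label{sec:admm}

With equal penalties and relaxation parameter $\gamma\in(0,2)$, the ADMM matrix
of \cite{FB1} can be written as
\begin{equation}
T_A=\Big(1-\frac\gamma2\Big)I+\frac\gamma2\,(2B-I)(2A-I).
\end{equation}
A node has one copy per incident edge. The matrix $B$ averages the copies of
each node, and $2A-I$ is a stochastic matrix acting on the two ends of each
edge. Thus ADMM has radius $1$ and negativity at most $\gamma/2<1$. On a cycle
$2B-I$ is a permutation, and no negative entries appear. On general graphs, the
next result shows that the negativity of ADMM is as small as it can be, up to
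logarithms.

\begin{corollary}[Price of the Square Root]\label{th:price}
Let $n\ge\lambda^{-3}$ and $1\le\zeta\le c/\sqrt\lambda$. A rule of radius $r$
that achieves time $\zeta/\sqrt\lambda$ on $\CC$ has negativity
\begin{equation}
\nu\ge c\,\zeta^{-2}\max\{1/r,\sqrt\lambda\}.
\end{equation}
Conversely, negativity $\max\{1/r,\sqrt\lambda\}$ suffices to achieve time
$C\ell^4/\sqrt\lambda$.
\end{corollary}

The conjecture of \cite{FB1} concerns the asymptotic rate $\tau$, the largest
modulus of an eigenvalue of $\hM$ once one eigenvalue $1$ is removed. A matrix
that is not normal can have a good rate after a very long transient, so
Theorem~\ref{th:lower} does not bound $\tau$. A separate argument does.

\begin{theorem}[Asymptotic Rates]\label{th:rate}
Let $n\ge\lambda^{-3}$ and $r\sqrt\lambda\le10^{-7}$. Consider a rule of radius
$r$ and negativity $\nu$ with at most $K$ copies per node. Suppose that, for
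every $M\in\CC_0$, with probability at least $0.99$ it outputs a signed lifting
with $\tau\le\tau_0<1$. Then
\begin{equation}
\frac1{1-\tau_0}\ge\frac{c\,(\Td+\Tl)}{\ln^2(K/\lambda)}.
\end{equation}
\end{theorem}

Take $n=\lceil\lambda^{-3}\rceil$ with $\lambda$ small. Any rule of bounded
radius, with polynomially many copies, that matches the rate
$1-\tau\ge c\sqrt\lambda$ of ADMM must then have negativity at least of order
$1/\ln^4(1/\lambda)$.

\section{Conclusion}
\label{sec:conclusion}

The negative entries of ADMM do two jobs. They let it beat the conductance
bound, as was observed in \cite{FB1}, and negativity $\sqrt\lambda$ is enough
for that. They also replace knowledge of the graph, and this costs negativity
$1/r$. For a message-passing algorithm the second cost is much the larger, and
it is present even when there is no bottleneck.

Several questions remain. Our upper and lower bounds differ by a factor $\ell^4$.
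The construction of Theorem~\ref{th:signed} amplifies its variables by
polynomial factors along the way, whereas ADMM is nonexpansive. We do not know
whether nonexpansive liftings attain the same bound on $\CC$. Finally, our
results concern the worst case, and the trade-off could be better on special
families such as planar graphs.

\appendix

\section{Proof of Main Results}

We first introduce the random graph used in the lower bounds.

\subsection{A Ring with a Hidden Direction}

Assume $r\sqrt\lambda\le10^{-7}$, and put
\begin{equation}
d=20,\qquad b=2r,\qquad L=\Big\lfloor\frac1{32000\,b\phi}\Big\rfloor\ge32,\qquad
N=2\cdot10^8L^4.
\end{equation}
Note that $bL\ge c/\sqrt\lambda$ and $bL^2\ge c/(r\lambda)$. For
$L'\in\{3L,4L\}$, the \emph{ring} has $L'$ layers, indexed modulo $L'$, of $N$
\emph{hubs} each. A hub has $d$ upper and $d$ lower \emph{ports}. The upper
ports of each layer are matched with the lower ports of the next by an
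independent uniform bijection. Each matched pair is joined by a \emph{cable},
which is a path with $b$ edges. We set $M_{ij}=1/(4d)$ on all edges. The ring
has at most $4LNdb\le\phi^{-5}\le\lambda^{-3}$ nodes. The \emph{height} of a hub
is its layer, and we interpolate heights linearly along cables. Differences of
heights are measured on the circle of length $L'$.

\begin{lemma}\label{th:ringcond}
With probability at least $0.99$, the ring belongs to $\CC_0$.
\end{lemma}

\begin{proof}
Let $1\le k\le N/2$ and $k'=\lfloor5k/4\rfloor$. The probability that some $k$
hubs of layer $0$ have at most $k'$ neighboring hubs in layer $1$ is at most
\begin{equation}
\binom Nk\binom N{k'}\Big(\frac{k'}N\Big)^{dk}
\le\Big(\frac{eN}{k'}\Big)^{5k/2}\Big(\frac{k'}N\Big)^{20k}
\le\big(e^{5/2}(5/8)^{35/2}\big)^k\le200^{-k}.
\end{equation}
These bounds sum to less than $0.01$. Suppose that none of these events occurs.

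Regular bipartite multigraphs have perfect matchings, so the hubs are covered by
$N$ disjoint chains going from layer $0$ to layer $L'-1$. Add to each chain the
interior nodes of all upward cables of its hubs. This partitions the nodes into
$N$ connected \emph{columns} of at most $dbL'$ nodes each.

Let $X$ have $e_X$ boundary edges. After complementing $X$ if necessary, it
contains $k\le N/2$ whole columns. Their hubs in layer $0$ have at least $k/4$
neighboring hubs $v$ in layer $1$ that lie in other columns. If $v\notin X$, the
cable from $X$ to $v$ ends in a boundary edge. If $v\in X$, the column of $v$
contains a boundary edge. These edges are distinct, so $k\le4e_X$. At most $e_X$
columns are split by $X$, so $|X|\le5e_XdbL'$. Therefore
$\Phi\ge1/(20d^2bL')\ge\phi$.
\end{proof}

Now apply a rule of radius $r$ and negativity $\nu$ to the ring. Taking absolute
values entrywise, the matrix $\tilde M=|\hM|/(1+2\nu)$ is substochastic, and
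\begin{equation}\label{eq:abs}
|\hM|^t\le e^{2\nu t}\tilde M^t.
\end{equation}
We view $\tilde M$ as a walker that may be killed. It is also killed if it is
sent to a copy that does not exist. The next lemma says that its height can only
diffuse.

\begin{lemma}\label{th:diffuse}
Let $bL/4\le t\le bL^2$ and $m=\lfloor3200\,t/b\rfloor$. Start the walker at a
fixed node, in the copy with a fixed position in the list of that node. Average
over the ring, the labels and the walk. The probability that at time $t$ the
height differs from its initial value by at least $L/4$ is at most
$4e^{-L^2/(128m)}$. The probability that this happens at some time up to $t$ is
at most $4m\,e^{-L^2/(128m)}$.
\end{lemma}

\begin{proof}
We simulate the walker by an \emph{explorer} that is not told which ports are
upper and which are lower. It starts at a hub, the root, such that the starting
node lies on the cable of an upper port of the root. That port is listed first,
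and the other ports are listed in uniformly random order. A \emph{query} asks
for the partner of a known port. The answer is either another known port, which
we call a \emph{collision}, or ``new hub''. The ports of a new hub are listed
with the port of arrival first and the others in uniformly random order. The
explorer draws the labels of nodes itself as it discovers them.

The \emph{current hub} is the last hub visited by the walker, or the root if
there is none. The $r$-ball of the walker is known once the ports of the current
hub and of its neighboring hubs have been queried, which takes at most $4d^2$
queries. The current hub changes at most $1+t/b$ times. So the simulation uses
at most $4d^2(2+t/b)\le m$ queries. Also $m\le3200L^2$, so $N\ge16m^2$.

Fix the random choices of the explorer. The sequence of answers $\omega$
determines the tree by which hubs were discovered, and the final current hub.
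Let $\sigma$ record which ports of the known hubs are upper. Define a
distribution $\mu_\omega$ on $\sigma$ by going down the tree. The first port of
a new hub is of the kind opposite to the queried port, and the kinds of the
other ports of each hub are arranged uniformly and independently. Given
everything exposed so far, the rest of each bijection is uniform, so any
specified collision has conditional probability at most $1/(dN-m)$. Bounding the
probability of the answer ``new hub'' by one, we get
\begin{equation}\label{eq:dominate}
\Pr(\omega,\sigma)\le(dN-m)^{-j(\omega)}\mu_\omega(\sigma),
\end{equation}
where $j(\omega)$ is the number of collisions. At most $2d(m+1)$ ports are ever
known, hence
\begin{equation}\label{eq:transcripts}
\sum_\omega(dN-m)^{-j(\omega)}\le\Big(1+\frac{2d(m+1)}{dN-m}\Big)^m
\le\Big(1+\frac1{2m}\Big)^m\le2.
\end{equation}

Fix $\omega$ and a known hub. Let $\xi_1,\dots,\xi_k\in\{\pm1\}$, with $k\le m$,
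be the height increments along the tree path to that hub. Under $\mu_\omega$,
the mean of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$ is $\xi_j/(2d-1)=\xi_j/39$.
Therefore
\begin{equation}
Z=\sum_{j=2}^k\Big(\xi_j-\frac{\xi_{j-1}}{39}\Big)
=\frac{38}{39}\sum_{j=1}^k\xi_j+\frac{\xi_k}{39}-\xi_1
\end{equation}
is a sum of martingale differences, each ranging over an interval of length $2$.
If the height of the walker has changed by at least $L/4$, then
$|\sum_j\xi_j|\ge L/4-2$ for its current hub. Since $L\ge32$, this gives
$|Z|\ge L/8$. By the Azuma--Hoeffding inequality, this event has
$\mu_\omega$-probability at most $2e^{-L^2/(128m)}$. The first claim now follows
from \eqref{eq:dominate} and \eqref{eq:transcripts}. For the second, take a
union bound over the at most $m$ discovered hubs.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Suppose that a rule achieves time $t$ on $\CC_0$. When it succeeds, any two rows
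of $\hM^t$ are within $\ell_1$ distance $1$.

The path with $\lfloor1/(2\phi)\rfloor$ nodes and $M_{ij}=1/4$ belongs to
$\CC_0$. Rows starting from its two ends have disjoint supports, and thus
distance at least $2$, unless $2t\ge|\V|-1$. Hence $t\ge c\,\Td$. This proves
the theorem if $r\sqrt\lambda>10^{-7}$, because then $\Tl\le10^7\,\Td$.

Otherwise, consider the ring with $4L$ layers. We may assume $t\le bL^2$, since
$bL^2\ge c\,\Tl$. Let $x$ and $x'$ be the first copies of fixed hubs in layers
$0$ and $2L$. Let $X$ be the set of copies whose height is within $L$ of $0$.
With probability at least $0.98$, the ring is in $\CC_0$ and the rule succeeds.
Rows sum to one, so on this event $\hM^t(x,X)-\hM^t(x',X)\le1/2$, that is,
\begin{equation}
\hM^t(x,X^c)+\hM^t(x',X)\ge1/2.
\end{equation}
Both terms require the height to change by at least $L$, so $t\ge bL$. Taking
expectations, and using \eqref{eq:abs} and Lemma~\ref{th:diffuse}, we obtain
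\begin{equation}
0.49\le8\,e^{2\nu t}e^{-L^2/(128m)}.
\end{equation}
Since $m\le3200\,t/b$, it follows that $c/(r\lambda)\le bL^2\le Ct(1+\nu t)$.
Thus $t\ge c/(r\lambda)$ or $t\ge c/\sqrt{r\nu\lambda}$. In either case
$t\ge c\,\Tl$.

\subsection{Proof of Lemma~\ref{th:cut}}

Let $\bm\xi$ be the restriction of $\hvpi$ to the copies of nodes in $X$. By
stationarity, $\|\bm\xi^\top\hM-\bm\xi^\top\|_1$ is at most the sum of
$\hat\pi_x|\hM_{xy}|$ over ordered pairs $x,y$ on opposite sides of the cut. By
\eqref{eq:lifting}, the same sum without absolute values equals $\Phi_X$, and
the absolute values add at most $2\nu$. Since $\|\hM\|_\infty\le1+2\nu$,
\begin{equation}
\|\bm\xi^\top\hM^t-\bm\xi^\top\|_1\le t\,e^{2\nu t}(\Phi_X+2\nu).
\end{equation}
At $t=\hHH$ we have $\|\bm\xi^\top\hM^t-\hvpi^\top/2\|_1\le1/4$, while
$\|\bm\xi-\hvpi/2\|_1=1/2$. So the left side is at least $1/4$. Either
$\nu t\ge1$ or $t(\Phi_X+2\nu)\ge e^{-2}/4$, and the claim follows.

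\subsection{Programs}

Both constructions are easier to describe as programs acting on vectors. We show
here how to turn a program into a lifting.

A \emph{route of length $h$} is a symmetric stochastic matrix $P$ on $\V$
together with, for each unordered pair $u\ne v$ with $P_{uv}>0$, a distribution
on simple paths between $u$ and $v$ with at most $h$ edges. Its \emph{load} on
the edge $\{i,j\}$ is
\begin{equation}
E_{ij}=\sum_{\{u,v\}}P_{uv}\Pr(\text{the path between $u$ and $v$ uses }\{i,j\}).
\end{equation}
Give each node $i$ one \emph{main register}, of weight $\rho_i$, and $q$
\emph{auxiliary registers}, of weight $\epsilon$ each, where
\begin{equation}\label{eq:budget}
q\epsilon\le1/8,\qquad q\epsilon E_{ij}\le hM_{ij}/8.
\end{equation}
A \emph{program} is a sequence of instructions of two kinds. A \emph{local step}
has duration $1$. It multiplies the registers of each node by a matrix that
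fixes constant vectors and preserves the weighted sum. A \emph{jump} has
duration $h$. It replaces $\bm y$ by $P\bm y$ for some of the auxiliary
registers $\bm y\in\mathbb R^{\V}$.

\begin{lemma}\label{th:program}
Fix a route, and the timetable of a program of total duration $s\ge2$. There are
weights with $\max\{3/4,\,1-q\epsilon n\}\le\rho_i\le1$, and a stochastic matrix
$Q$ that is reversible with respect to $\bm\rho$, with the following properties.

The register weights sum to $|\V|$. Let $\bm\mu$ be their normalization. For any
choice of the local steps, let $U$ be the map that runs the program and then
multiplies the main registers by $Q^{6s}$. Suppose, for some $\Gamma\ge2$, that
every product of consecutive instructions has $\infty$-norm at most $\Gamma$,
and that
\begin{equation}\label{eq:contract}
\|U^j-\vone\bm\mu^\top\|_\infty\le\Gamma\,(17/18)^j\qquad\text{for all }j\ge0.
\end{equation}
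Then $M$ has a signed lifting with $\hHH\le Cs\ln\Gamma$, whose only negative
entries are those of the local steps. A node can compute $\rho_i$ and its rows
from the weighted paths through it and its own local steps. The number of copies
is polynomial in $n$, $s$, $q$ and the number of paths.
\end{lemma}

\begin{proof}
We factor a jump into $h$ stochastic matrices. A walker at $u$ chooses $v$ with
probability $P_{uv}$, and then a path to $v$. It waits at $u$ and then follows
the path, so as to arrive after exactly $h$ steps. Its intermediate states
record the oriented path, and have weight $\epsilon$ times the probability of
that choice. Registers that do not jump stay in place. Since $P$ is doubly
stochastic, the walker delivers weight $\epsilon$ to every node.

The program is now a product $N_s\cdots N_1$. For $s<k\le7s$, let $N_k$ multiply
the main registers by $Q$. The rows of $N_k$ are indexed by a set of copies that
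we call \emph{stage} $k$, and its columns by stage $k-1$. The weights
$\bm\mu_k$ of the stages satisfy $\bm\mu_k^\top N_k=\bm\mu_{k-1}^\top$. Stages
$0$ and $7s$ both consist of the registers.

On stage $k\ge1$, let $\hM$ have the rows of $N_k$. A copy in stage $0$ stays in
place with probability $1-1/s$. Otherwise it \emph{restarts}, by moving to the
same register in stage $7s$. A stationary vector is given by
$\bm\mu_k/(8s|\V|)$ on stage $k\ge1$ and $s\bm\mu_0/(8s|\V|)$ on stage $0$. We
take this as $\hvpi$.

For $i\ne j$, let $J_{ij}$ be the auxiliary weight moved from $i$ to $j$, summed
over the stages. It is symmetric, and
$J_{ij}\le(s/h)q\epsilon E_{ij}\le sM_{ij}/8$. Let $o_i$ be the auxiliary weight
at node $i$, summed over the stages with stage $0$ counted $s$ times. In each
stage, at most $q\epsilon$ of this weight does not leave $i$. Hence
$o_i\le8sq\epsilon+\sum_{j\ne i}J_{ij}\le2s$. Also
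$\sum_io_i=8sq\epsilon|\V|$. Define
\begin{equation}
\rho_i=1-\frac{o_i}{8s},\qquad
Q_{ij}=\frac{8sM_{ij}-J_{ij}}{6s\rho_i}\quad(i\ne j).
\end{equation}
The claims about the weights follow. The off-diagonal entries of a row of $Q$
are nonnegative and sum to at most $2/(3\rho_i)<1$, and we complete the row on
the diagonal. The choice of $\bm\rho$ gives $S^\top\hvpi=\vpi$. The choice of
$Q$ gives the last equation of \eqref{eq:lifting} off the diagonal, and the
diagonal follows by taking row sums.

The stage evolves as a Markov chain of its own. From any start, it is at $0$
after $7s$ steps with probability at least $(1-1/s)^{7s}\ge4^{-7}$. So at time
$t$ its law is within $Ce^{-ct/s}$ of stationarity. Condition on a trajectory of
stages that goes from $k$ to $k'$ with $j\ge1$ restarts. Its contribution to
$\hM^t$ is
\begin{equation}
(N_k\cdots N_1)\,U^{j-1}\,(N_{7s}\cdots N_{k'+1}).
\end{equation}
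The outer factors have norm at most $\Gamma$, because partial jumps and $Q$ are
stochastic. Replacing $U^{j-1}$ by $\vone\bm\mu^\top$ turns every row into
$\bm\mu_{k'}^\top/|\V|$. So each row is within $C\Gamma^3(17/18)^j$ of that
vector, and this bound also holds for $j=0$. Any $8s$ consecutive steps contain
a restart with conditional probability at least $1/2$, so the mean of
$(17/18)^j$ is at most $Ce^{-ct/s}$. Therefore
$\|\hM^t-\vone\hvpi^\top\|_\infty\le C\Gamma^3e^{-ct/s}$ for all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:markov}}

The trivial lifting $\hM=M$ has convergence time at most $C\ell/\lambda$, which
suffices if $r<4\ell$. Otherwise let
$h=\min\{\lfloor r/(4\ell)\rfloor,\lfloor1/\phi\rfloor\}\ge1$. We will rearrange
the edges of $\G$ into paths of length $h$ so that the endpoints of the paths
still cross every cut. This multiplies the conductance bound by $h$, up to a
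logarithm, and so it multiplies the bound on the gap by about $h^2$.

We use the following theorem of Leighton and Moitra \cite{LM}. \emph{Given an
undirected capacitated graph with at most $n$ terminals, there are demands
between the terminals with two properties. The demand across each bipartition of
the terminals is at least the capacity of a minimum cut separating its two
sides. All the demands can be routed simultaneously, exceeding no capacity by
more than a factor $\beta$, where $1\le\beta\le C\ln n$.}

\emph{Clusters.} Let $\Lambda=\lceil h\ell\rceil$. Following \cite{CKR}, choose
$R$ uniformly in $\{1,\dots,\Lambda\}$ and a uniform order of the nodes. Assign
each node to the first node within distance $R$ of it, and group the nodes into
clusters accordingly. Fix an edge, and let $n_R$ be the number of nodes within
distance $R$ of it. If the first of these nodes is within distance $R-1$, both
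ends of the edge are assigned to it. So the edge joins different clusters with
probability at most
\begin{equation}\label{eq:cutprob}
\frac1\Lambda\sum_{R=1}^\Lambda\Big(1-\frac{n_{R-1}}{n_R}\Big)
\le\frac{\ln n}\Lambda\le\frac1h.
\end{equation}

\emph{Paths.} For a cluster $W$, take the induced graph with capacities
$M_{ij}$. Attach to each $i\in W$ a terminal, by an edge of capacity
$\kappa_i=1/h+M(i,W^c)$. Apply the theorem of \cite{LM}, making all choices by
the order of the labels in $W$. Divide the resulting flow by $\beta$ and delete
the terminal edges. This gives weighted simple paths inside $W$. Add each edge
$\{i,j\}$ between clusters as a path of weight $M_{ij}$.

The paths through an edge $\{i,j\}$ have total weight at most $M_{ij}$. Those
ending at $i\in W$ have total weight at most $1/h+2M(i,W^c)$. Let $H_{uv}$ be the
total weight of the paths with ends $u$ and $v$. We claim that, for all
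$X\subset\V$,
\begin{equation}\label{eq:Hcut}
\beta H(X,X^c)\ge\phi\min\{|X|,|X^c|\}.
\end{equation}
In each cluster, take a minimum cut separating the terminals of $X$ from the
other terminals. Let $Y\subset\V$ be the union, over the clusters, of the nodes
on the side of the terminals of $X$. These cuts contain every edge inside a
cluster that leaves $Y$, and the terminal edge of every
$i\in X\triangle Y$. An edge between clusters that leaves $Y$ either has exactly
one end in $X$, or has an end $i\in X\triangle Y$. In the first case it is
itself counted in $H(X,X^c)$, and in the second it is counted in $\kappa_i$.
Therefore
\begin{equation}
\beta H(X,X^c)\ge M(Y,Y^c)+\frac{|X\triangle Y|}h
\ge\phi\min\{|Y|,|Y^c|\}+\phi\,|X\triangle Y|,
\end{equation}
which implies \eqref{eq:Hcut}.

Now average the path weights over the random clustering. By \eqref{eq:cutprob},
the weight ending at a node is at most $2/h$. Next, break each path at every
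$h$-th node, averaging over the $h$ possible offsets. This leaves the edge loads
unchanged and can only increase $H(X,X^c)$. It adds at most
$\sum_{j\ne i}M_{ij}/h\le1/h$ to the weight ending at $i$. Finally, for each
pair of ends, Carath\'eodory's theorem lets us keep at most $n^2+1$ paths
without changing their total weight or their edge loads.

The law of the cluster of a node is determined by the ball of radius $3\Lambda$
about that node. The last reduction needs $h$ more hops. Since
$3\Lambda+h\le4h\ell\le r$, every node can compute the paths through it.

\emph{The program.} Put $P_{uv}=hH_{uv}/6$ for $u\ne v$, and choose paths in
proportion to their weights. This is a route of length $h$ with $P_{uu}\ge1/2$
and $E_{ij}\le hM_{ij}/6$. By \eqref{eq:Hcut} and Cheeger's inequality, its gap
is at least $g=ch^2\lambda/\ell^2$.

Take $q=1$ and $\epsilon=1/8$, so that \eqref{eq:budget} holds. The program
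replaces the two registers of each node by their weighted mean, makes
$k=\lceil1/g\rceil$ jumps, and takes weighted means again. All its instructions
are stochastic.

In $L^2(\bm\mu)$, taking means is the orthogonal projection onto vectors
$\bm f$ that depend only on the node. On these vectors the program is
self-adjoint and positive semidefinite. Writing $\bar f$ for the unweighted mean
of $\bm f$, its quadratic form is proportional to
\begin{equation}
\sum_i\rho_if_i^2+\tfrac18\bm f^\top P^k\bm f
\le\sum_i(\rho_i+\tfrac18)f_i^2-\tfrac1{16}\|\bm f-\bar f\vone\|_2^2.
\end{equation}
If $\bm f$ has $\bm\mu$-mean zero, then
$\sum_i(\rho_i+\frac18)f_i^2\le\frac98\|\bm f-\bar f\vone\|_2^2$. So the program
contracts vectors of mean zero by a factor $17/18$. Multiplying the main
registers by $Q$ does not increase the norm. Every entry of $\bm\mu$ is at least
$1/(8n)$, so \eqref{eq:contract} holds with $\Gamma=\sqrt{8n}$. The duration is
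$s=kh+2\le C\ell^2/(h\lambda)$. Lemma~\ref{th:program} gives a Markov chain with
$\hHH\le C\ell^3/(h\lambda)$, which proves the theorem.

\subsection{Proof of Theorem~\ref{th:signed}}

Here the auxiliary registers are so light that their paths can ignore
bottlenecks. Negative entries amplify the contents of these registers, so that
they can still correct the main ones.

\emph{The route.} Move every entry $M_{ij}<\lambda/(4n)$ to the diagonal, and
call the result $M'$. Then $M'-M$ is a Laplacian of norm at most $\lambda/2$, so
$M'$ has gap at least $\lambda/2$. We measure distances in the graph of $M'$.
Put
\begin{equation}
h=\min\big\{\max\{1,\lfloor r/3\rfloor\},\lceil\lambda^{-1/2}\rceil\big\},\qquad
t_0=\max\{1,\lfloor h^2/(40\ell)\rfloor\}.
\end{equation}
For $u\ne v$, let $P_{uv}$ be the probability that a walk of $t_0$ steps of $M'$
from $u$ ends at $v$ and visits a set of diameter at most $h$. Complete the rows
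on the diagonal. The matrix $P$ is symmetric, and $P-(M')^{t_0}$ is a Laplacian.
In particular, $P$ is positive semidefinite.

If $t_0=1$, this Laplacian is zero. Otherwise we use the Carne--Varopoulos bound
$(M')^t_{uv}\le2e^{-\mathrm{dist}(u,v)^2/(2t)}$ \cite{Carne}. It shows that the
walk gets farther than $h/2$ from its start with probability at most
$2t_0n\,e^{-h^2/(8t_0)}\le\lambda/16$. So the Laplacian has norm at most
$\lambda/8$. As $t_0\lambda\le1$, the gap of $P$ is at least
\begin{equation}
1-(1-\lambda/2)^{t_0}-\lambda/8\ \ge\ g:=t_0\lambda/8\ \ge\ ch^2\lambda/\ell.
\end{equation}
Route each pair along a shortest path chosen by the labels. A node can compute
the paths through it from its ball of radius $3h$, or of radius $1$ if $h=1$.
The loads satisfy $E_{ij}\le n$. Take $q=8$ and $\epsilon=c(\lambda/n)^2$, with
$c$ small enough. Then \eqref{eq:budget} holds and $22\epsilon\le\nu$.

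\emph{Local operations.} At node $i$, let $x$ be the main register and
$y^1,\dots,y^8$ the auxiliary ones. Let $a$ be the weighted mean of all nine,
and put $\delta^j=y^j-a$. The pair $(a,\bm\delta)$ determines the registers,
with $x=a-(\epsilon/\rho_i)\sum_j\delta^j$. For any $8\times8$ matrix $F$, the
map $(a,\bm\delta)\mapsto(a,F\bm\delta)$ is a local step.

If $\|F\|_\infty\le\nu$ or $F=(1+\nu)I$, this step has negativity at most $\nu$.
For the auxiliary rows, this is because $a$ is a convex combination of the
registers. The main row has negativity at most
$8\epsilon\|F\|_\infty/\rho_i\le22\epsilon$. Now write
$F=(1+\nu)^j\cdot(1+\nu)^{-j}F$. Any $F$ with $\|F\|_\infty\le1/\epsilon$ can
thus be applied by at most $C\ell/\nu$ local steps of negativity at most $\nu$.
We call this an \emph{assignment}.

Group the auxiliary registers into four pairs. A pair \emph{stores} the vector
given by half the difference of its registers. An assignment can replace the
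stored vectors by linear combinations of them, resetting the pair that stores
$\bm u$ to $\bm a\pm\bm u$.

Let $k=\lceil1/(\nu h)\rceil$ and $\Delta=I-P^k$. Let $D$ be the diagonal matrix
with entries $\rho_i+8\epsilon$, so that $\|D-I\|_\infty\le8\epsilon n$. Making
$k$ jumps with a pair $\bm a\pm\bm u$ replaces its stored vector by exactly
$P^k\bm u$, and leaves the other stored vectors unchanged. The means change by
\begin{equation}\label{eq:drift}
\bm a\leftarrow(I-2\epsilon D^{-1}\Delta)\,\bm a,
\end{equation}
where the matrix is stochastic and does not depend on $\bm u$.

\emph{A linear solver.} Let $\eta=\min\{1,kg\}/4$ and $\theta=1-\sqrt\eta$. Given
a stored vector $\bm v$, the four pairs suffice to run
\begin{equation}\label{eq:richardson}
\bm u_{j+1}=(1+\theta)(P^k\bm u_j+\bm v)-\theta\bm u_{j-1},\qquad
\bm u_0=\bm u_{-1}=\bm 0.
\end{equation}
If $\bm v\perp\vone$, then $\bm u_j=(I-p_j(P^k))\Delta^+\bm v$. Here $\Delta^+$
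is the pseudoinverse, $p_{-1}=p_0=1$, and
$p_{j+1}(z)=(1+\theta)zp_j(z)-\theta p_{j-1}(z)$.

The eigenvalues of $P^k$ on $\vone^\perp$ lie in $[0,1-\eta]$. On this interval
$(1+\theta)^2z^2\le4\theta$, so both characteristic roots of the recurrence have
modulus $\sqrt\theta$, and $|p_j(z)|\le C(j+1)\theta^{j/2}$. We can therefore fix
$m\le C\ell/\sqrt\eta$ such that $|p_m|\le1/(100\sqrt n)$ on the interval.

\emph{The program.}
\begin{enumerate}
\item Set $\bm\delta=\bm0$, and call the vector of means $\bm a^0$. Make $k$
jumps with the second register of one pair. That pair now stores
$\Delta\bm a^0/2$.
\item Run \eqref{eq:richardson} for $m$ iterations with $\bm v=\Delta\bm a^0$.
Run it again with the output as $\bm v$. The result $\bm u$ satisfies
$\Delta\bm u=(I-p_m(P^k))^2(\bm a^0-\bar a\vone)$, where $\bar a$ is the
unweighted mean of $\bm a^0$.
\item Assign $\bm a+\bm u/\epsilon$ to one auxiliary register and make $k$ jumps
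with it. This replaces $\bm a$ by $\bm a-D^{-1}\Delta(\epsilon\bm a+\bm u)$. Set
$\bm\delta=\bm0$.
\end{enumerate}

Suppose that the input has $\infty$-norm at most $1$. Then
$\|\bm a^0-\bar a\vone\|_2\le\sqrt n$, so $\Delta\bm u$ is within $0.03$ of
$\bm a^0-\bar a\vone$ in the $\infty$-norm. By \eqref{eq:drift}, the means have
moved by at most $Cm\epsilon$ before step 3. So every register ends within
$0.03+C(m+n)\epsilon\le0.1$ of $\bar a$, where we used $m\le C\ell/\sqrt\lambda$.
This remains true after applying $Q^{6s}$. Since $U$ preserves the
$\bm\mu$-mean, $\|U-\vone\bm\mu^\top\|_\infty\le0.2$, which gives
\eqref{eq:contract}.

We also need to bound products of consecutive instructions, starting from
arbitrary register contents. Jumps are stochastic, and any part of an assignment
has norm polynomial in $n/\lambda$. All characteristic roots of
\eqref{eq:richardson}, including those for the eigenvalue $1$ of $P^k$, have
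modulus at most one. So each of the two runs multiplies the $\ell_2$ norm of the
stored vectors by at most $Cm^2$, while the means evolve by the stochastic
matrices \eqref{eq:drift}. Outside these runs there are boundedly many
assignments. Hence we can take $\Gamma=(n/\lambda)^C$.

Since $1/\nu\le kh$, the duration satisfies
\begin{equation}
s\le Cm\,kh\,\ell\le C\ell^{5/2}\big(kh+\sqrt{k/\lambda}\big)
\le C\ell^{5/2}\Big(\frac1{\sqrt\lambda}+\frac1\nu+\frac1{\sqrt{h\nu\lambda}}\Big).
\end{equation}
Either $h\ge r/5$, or $h\ge\lambda^{-1/2}$ and the last term is at most the
geometric mean of the other two. Lemma~\ref{th:program} completes the proof.

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{th:price}}

The lower bounds follow from Theorem~\ref{th:lower}, from $\CC_0\subset\CC$, and
from Lemma~\ref{th:cut} applied to two nodes with $M_{12}=\lambda/2$.

For the upper bounds, suppose first that $\nu\ge r\lambda$. Then
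$1/\nu\le1/\sqrt{r\nu\lambda}\le2\Tl$, so Theorem~\ref{th:signed} covers both
classes. Now let $\nu<r\lambda$. Then $1/(r\lambda)\le2\Tl$, so
Theorem~\ref{th:markov} covers $\CC_0$. On $\CC$ we use the trivial lifting if
$\nu<\lambda$, since then $1/\lambda\le2\Tc$. If $\lambda\le\nu<r\lambda$ we use
Theorem~\ref{th:signed}, since then $1/\sqrt{r\nu\lambda}\le1/\nu\le2\Tc$.

For the corollary, suppose that time $\zeta/\sqrt\lambda$ is achieved on $\CC$.
The lower bound gives, for a universal constant $c_1>0$,
\begin{equation}
\lambda+\nu\ge2c_1\sqrt\lambda/\zeta,\qquad
r\sqrt\lambda+\sqrt{r\nu}\ge2c_1/\zeta.
\end{equation}
For $\zeta\le c_1/\sqrt\lambda$, the first inequality gives
$\nu\ge c_1\sqrt\lambda/\zeta$. By the second, either
$\sqrt{r\nu}\ge c_1/\zeta$ or $r\sqrt\lambda\ge c_1/\zeta$. In both cases
$r\nu\ge c_1^2/\zeta^2$. The converse is immediate from
Theorem~\ref{th:signed}.

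\subsection{Proof of Theorem~\ref{th:rate}}

A good rate makes $\tr\hM^t$ close to one. Slow spreading makes it a sum of
local contributions, which should grow with the length of the ring. We show that
these two facts are incompatible.

Let $t=\lceil\ln(100K\lambda^{-3})/(1-\tau_0)\rceil$. A ring has at most
$K\lambda^{-3}$ copies in total, so when the rule succeeds,
\begin{equation}\label{eq:traceone}
|\tr\hM^t-1|\le0.01.
\end{equation}
We may assume $t\le bL^2$, since $bL^2\ge c(\Td+\Tl)$.

The trace is the sum of the signed weights of the closed walks of length $t$ on
$\hV$. Call such a walk \emph{long} if at some time its height differs from its
initial height by at least $L/4$, and \emph{short} otherwise. Let $\varepsilon$
be the expected total absolute weight of the long walks, maximized over
$L'\in\{3L,4L\}$. We claim that $\varepsilon>10^{-4}$.

A \emph{block} consists of $L$ consecutive layers with their upward bijections,
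their upward cables, and all their labels. Take four independent blocks. Any
cyclic arrangement of three or four distinct blocks is a ring with the law
defined above. There are $8$ arrangements of three blocks and $6$ of four.

Suppose that block $\mathcal B'$ follows block $\mathcal B$. Consider the short
closed walks that start in the upper half of $\mathcal B$ or the lower half of
$\mathcal B'$. The $r$-balls along these walks lie inside the two blocks. So
their total weight $\psi(\mathcal B,\mathcal B')$ does not depend on the rest of
the ring.

Assume $\varepsilon\le10^{-4}$. By Markov's inequality, the long walks of a given
ring have absolute weight at most $0.01$ with probability at least $0.99$.
Combine this with Lemma~\ref{th:ringcond} and \eqref{eq:traceone}. With
probability at least $1-14\cdot0.03>0$, the sum of $\psi$ around each of the $14$
rings is within $0.02$ of $1$. However, each ordered pair of distinct blocks is
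consecutive in exactly two of the $8$ arrangements, and in exactly two of the
$6$. So $2\sum_{\mathcal B\ne\mathcal B'}\psi(\mathcal B,\mathcal B')$ is within
$0.16$ of $8$ and within $0.12$ of $6$. This is impossible, and the claim
follows.

In particular long walks exist, so $t\ge bL/4\ge c\,\Td$. Summing
\eqref{eq:abs} and Lemma~\ref{th:diffuse} over the starting copies, with
$m=\lfloor3200\,t/b\rfloor\le1/\lambda$, we get
\begin{equation}
10^{-4}<\varepsilon\le K\lambda^{-3}e^{2\nu t}\cdot4m\,e^{-L^2/(128m)}.
\end{equation}
Thus $c/(r\lambda)\le bL^2\le Ct\big(\nu t+\ln(K/\lambda)\big)$, and so
$t\ge c\,\Tl/\ln(K/\lambda)$. The theorem follows from the definition of $t$.

\end{document}
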